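# Goal-oriented Transmission Scheduling: What Convexity Score Does the Optimal Value Function Earn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent deep reinforcement learning (DRL) method for scheduling $N$ devices over $M$ fading channels grades its critic by how often the critic is convex in the age of information (AoI) at visited states, and trains this score toward 100. We ask what score the exact optimal value function earns. We consider large heterogeneous systems with independent fading, a regular channel price, and a discount factor close to one. We prove that the score is at most $100M/N+o(1)$, that this bound is sharp, and that a single-device formula determines the limiting curvature. Along optimal trajectories, the optimal value function is strictly **concave** in the AoI of almost every unscheduled device. Its curvature there is approximately minus the slope of that device's cost, even for the exponentially growing costs of remote estimation. The proof determines the marginal value of one device up to $o(1)$, whereas existing infinite-horizon bounds for fully heterogeneous systems have total error of order $\sqrt N$. It also yields a turnpike theorem for the exact optimal policy.

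## I. Introduction

A goal-oriented scheduler decides which devices may refresh their information at a remote destination. It is judged by a cost that grows with the AoI. The resulting Markov decision process (MDP) is too large to solve exactly, so its value function is approximated by a neural network, the critic. Imposing a shape on the critic can shorten training. It is therefore important to know the true shape at the states that the system visits.

### A. Structure-guided Scheduling

Monotonicity of value functions was used to guide DRL in [2], [3]. Chen and Liu [1] added convexity in the AoI. They state this property for two devices sharing one channel, and for general systems at large ages. As they note, their algorithm SUDO-DRL also applies it outside these regimes.

SUDO-DRL samples a visited state and a device, and tests the sign of the critic's second difference in that device's age. The percentage of tests passed is the **critic-convexity (CC) score**, and a higher score is read as a sign of being closer to optimality. With $N=40$ and $M=20$, SUDO-DRL scores 100, while proximal policy optimization (PPO) stays below 80. To our knowledge, the score of the optimal value function itself has not been studied.

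### B. Large-system Approximations

Whittle's relaxation [4] replaces the channel constraint by a price per transmission. The resulting single-device AoI problem is well understood [5], [6]. However, the optimal value has order $N$ and its second differences have order one. A value approximation determines their signs only if its total error is small compared with one.

For identical arms, exponentially small average-cost gaps are known under non-degeneracy and stability conditions [7], [8]. For discounted problems, [9] gives a total gap of $O(\sqrt N)$. For fully heterogeneous arms, as in the experiments of [1], the best infinite-horizon bounds we know also have order $\sqrt N$ [10], [11]. So does the value decomposition error of index policies in [12]. Gradients of $N$-particle value functions are known to converge for smooth controlled diffusions [13], but that theory does not cover discrete ages or a hard capacity constraint.

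We compare neighboring states directly, so that their approximation errors cancel. The contributions are as follows.

1. We prove that changing one device's age changes the optimal value by the corresponding single-device amount, up to $o(1)$, at every state with a balanced age profile and total cost $O(N)$. All devices may have different, exponentially growing costs.
2. We prove that the exact optimal policy spends almost all its time at such states, from any initial state, once the discount factor exceeds a threshold independent of $N$. No global attractor is assumed.
3. We deduce the limiting curvature at visited states and the sharp bound $100M/N$ on the score. When $M\le N/2$, we also show that every convex critic has an approximation error of order at least $N$.

**Outline:** Section II gives the system model. Section III defines the score and the single-device problem. Section IV states the structural results, and Section V gives their consequences for DRL. Section VI concludes.

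## II. System Model

### A. Communication Model

There are $N$ devices and $M=\lfloor\alpha N\rfloor$ channels, where $\alpha\in(0,1)$. In slot $t$, the scheduler observes the channel matrix $\mathbf G_t=(g_{n,m,t})$. It gives each channel to one device, and each device at most one channel.

The entries $g_{n,m,t}$ are independent over $n,m,t$, with laws that may depend on $(n,m)$. They take values in a fixed finite set of levels, each with its own packet drop rate. The **best level** has drop rate $\psi\in(0,1)$ and probability at least $q>0$ on every link. Write $p=1-\psi$. Packet outcomes are conditionally independent.

The age $\delta_{n,t}$ becomes 1 after a delivery and otherwise increases by 1.

### B. Goal-oriented Performance Metric

Device $n$ pays $c_n(\delta_{n,t})$, and $c(\boldsymbol\delta)=\sum_n c_n(\delta_n)$. The convexity test at age 1 queries age 0, so we define costs and values at age 0 too.

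**Assumption 1 (Cost population).** The functions $c_1,c_2,\dots$ are i.i.d. copies of a random function $c$, and are known to the scheduler. There are constants $K\ge1$ and $\rho\in(1,1/\psi)$ such that, for all integers $x,k\ge0$,
$$
\tfrac1K\le c(0)\le K,\qquad d(x):=c(x+1)-c(x)\ge\tfrac1K,\qquad c(x+k)\le K\rho^k c(x). \tag{1}
$$

**Example 1 (Remote state estimation).** For a scalar plant with squared gain $\rho>1$, the estimation error of [1, Example 1] equals $w\rho^x$ minus a constant, for some $w>0$. Additive constants affect neither policies nor second differences. Assumption 1 also allows polynomial costs and growth rates that differ between devices.

## III. Goal-oriented Transmission Scheduling

### A. MDP Formulation and Convexity Score

**Problem 1.** Given $\gamma\in[1/2,1)$, minimize $\mathbb E\sum_{t\ge0}\gamma^t c(\boldsymbol\delta_t)$.

Let $V^*(\boldsymbol\delta,\mathbf G)$ be the optimal value and $\bar V(\boldsymbol\delta)=\mathbb E_{\mathbf G}V^*(\boldsymbol\delta,\mathbf G)$. Costs are nonnegative and the action set is finite. Hence an optimal stationary policy exists, and value iteration from zero converges to the optimal value [14, Ch. 7]. With $\mathbf e_n$ the $n$th unit vector, put
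$$
\Delta_n^2V^*(\boldsymbol\delta,\mathbf G)=V^*(\boldsymbol\delta+\mathbf e_n,\mathbf G)-2V^*(\boldsymbol\delta,\mathbf G)+V^*(\boldsymbol\delta-\mathbf e_n,\mathbf G).
$$

**Definition 1 (Score of the optimal value function).** Run an optimal policy for $T$ slots from positive ages $\boldsymbol\delta_0$. Choose a slot $t<T$ and a device $n$ uniformly at random. Set
$$
\mathsf{CC}^*=100\,\mathbb P\big(\Delta_n^2V^*(\boldsymbol\delta_t,\mathbf G_t)\ge0\big).
$$

This is the expected CC score of [1] when the actor and critic are both exact.

### B. Value Function of a Priced Device

Consider one device that may transmit at the best level in any slot, paying $\lambda\in(0,K]$ per attempt. Its optimal value satisfies
$$
v(x)=c(x)+\gamma v(x+1)-u(x)^+,\qquad u(x):=\gamma p\,[v(x+1)-v(1)]-\lambda. \tag{2}
$$
Let $H=\min\{x:u(x)\ge0\}$. The **threshold rule** transmits exactly at ages $x\ge H$. The slope and curvature of $v$ are
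$$
D(x)=v(x+1)-v(x),\qquad \kappa(x)=D(x)-D(x-1).
$$
We also use
$$
F(x)=\sum_{k\ge0}(\gamma\psi)^kc(x+k),\qquad \bar d(x)=F(x+1)-F(x),
$$
$$
Q_h(z)=1+p\sum_{j=1}^{h-1}z^j,\qquad I(h)=\gamma p\sum_{j=1}^hQ_j(\gamma)\bar d(j).
$$
By (1), $F(x+1)\le\beta c(x)$, where $\beta=K\rho/(1-\psi\rho)$. The function $I$ is the Whittle index. The next lemma puts the known threshold solution [5], [6] in the form we need.

**Lemma 1 (Structure of the priced device).**

1. We have $u(x)-u(x-1)\ge p/(2K)$ and $-K\le u(x)\le\beta c(x)$. The threshold rule is optimal, and $1\le H\le\bar H:=\lceil2K^2/p\rceil$.
2. For $x\in\{H-1,H\}$, we have $u(x)=[I(x)-\lambda]/Q_H(\gamma)$.
3. The curvature is
$$
\kappa(x)=\begin{cases}
-d(x-1)+(1-\gamma)D(x),&1\le x<H,\\
-d(H-1)+(1-\gamma)\bar d(H)+u(H),&x=H,\\
\bar d(x)-\bar d(x-1),&x>H.
\end{cases} \tag{3}
$$
In the first case $0\le D(x)\le2K/p$. Thus $\kappa(x)\le-1/(2K)$ there if $1-\gamma\le p/(4K^2)$.

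*Proof.* See Appendix A. ∎

### C. Channel Price and Balanced States

Under threshold $h$, the stationary age law is $\mu_h(x)=p\,\psi^{(x-h)^+}/Q_h(1)$ for $x\ge1$. The transmission rate is $1/Q_h(1)$.

**Assumption 2 (Regular price).** The price $\lambda\in(0,K]$ satisfies $\mathbb E[1/Q_H(1)]=\alpha$. For $0<\epsilon\le1/K$, both
$$
\mathbb P\big(u(H)\le\epsilon\big)\quad\text{and}\quad\mathbb P\big(H\ge2,\ -u(H-1)\le\epsilon\big)
$$
lie in $[\epsilon/K,K\epsilon]$.

By Lemma 1, the second condition holds when the Whittle indices in the population have a density bounded above and away from zero near $\lambda$.

**Proposition 1 (Exponential costs).** Let $c(x)=w\rho^x$, with $w$ uniform on $[1,2+4\rho]$. Assumptions 1 and 2 hold for every $\gamma\in[1/2,1)$, with $K$ independent of $\gamma$. Moreover, $\mathbb P(\kappa(H)\le0)=O(1/\rho)$ as $\rho\to\infty$, uniformly in $\gamma$ and $\psi<1/\rho$.

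*Proof.* See Appendix F. ∎

From now on both assumptions hold. Statements refer to almost every cost sequence and all sufficiently large $N$. Constants $C,C_1,\zeta_0>0$ and $\theta\in(0,1)$ depend only on $K,\rho,\alpha,q$ and the drop rates, and **not on $\gamma$**. Constants $C_\gamma$ may also depend on $\gamma$. The values of $C$, $C_\gamma$ and $\theta$ may change between lines. Terms $o(\cdot)$ refer to $N\to\infty$ at fixed $\gamma$, uniformly in states and times. Note that $N\le Kc(\boldsymbol\delta)$.

For $\epsilon\in(0,\infty]$, define the **pools** of threshold $h$ by
$$
\mathcal A_h(\epsilon)=\{n:H_n=h,\ u_n(h)\le\epsilon\},\qquad
\mathcal B_h(\epsilon)=\{n:H_n=h\ge2,\ -u_n(h-1)\le\epsilon\}.
$$
For small $\epsilon$, members of the first can cheaply transmit one slot late, and members of the second one slot early. By Lemma 1, the two kinds are disjoint when $\epsilon\le p/(5K)$. The Glivenko–Cantelli theorem gives, uniformly in $\epsilon\le1/K$,
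$$
\sum_h|\mathcal A_h(\epsilon)|,\ \ \sum_h|\mathcal B_h(\epsilon)|\ \in\ [\epsilon N/K-o(N),\ K\epsilon N+o(N)]. \tag{4}
$$

**Definition 2 (Imbalance).** With the maximum taken over all $h$, all pools $\mathcal P$ of threshold $h$, and $1\le j\le h$, set
$$
\zeta(\boldsymbol\delta)=\frac1N\max\left|\,\#\{n\in\mathcal P:\delta_n=j\}-\frac{p|\mathcal P|}{Q_h(1)}\right|.
$$

The pools form at most $2\bar H$ nested families. If $\mathbf X$ has independent coordinates $X_n\sim\mu_{H_n}$, Doob's inequality therefore gives
$$
\mathbb E\,\zeta(\mathbf X)^2\le C/N. \tag{5}
$$

## IV. Structural Properties of the Optimal Value Function

### A. Marginal Value of One Device

Let $U(\boldsymbol\delta)$ be the optimal value of the **static system**, in which every link is always at the best level. Its excess over Whittle's lower bound is
$$
W(\boldsymbol\delta)=U(\boldsymbol\delta)-\sum_nv_n(\delta_n)+\frac{\lambda M}{1-\gamma}\ \ge0.
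$$
The inequality holds because each device's behavior in the system is an admissible randomized policy for its priced problem.

**Lemma 2 (Fading and sensitivity bounds).** We have $U(\boldsymbol\delta)\le V^*(\boldsymbol\delta,\mathbf G)$ and $\bar V(\boldsymbol\delta)\le C_\gamma c(\boldsymbol\delta)$. Moreover,
$$
\bar V(\boldsymbol\delta)-U(\boldsymbol\delta)\le C_\gamma\theta^Nc(\boldsymbol\delta). \tag{6}
$$
If $\boldsymbol\delta$ and $\boldsymbol\delta'$ agree outside a set $\mathcal J$, and $\vee$ denotes the coordinatewise maximum, then
$$
U(\boldsymbol\delta')-U(\boldsymbol\delta)\le C_\gamma\sum_{i\in\mathcal J}\left[c_i(\delta_i')+\frac{c(\boldsymbol\delta\vee\boldsymbol\delta')}N\right]. \tag{7}
$$

*Proof.* See Appendix B. ∎

**Lemma 3 (Quadratic cost of imbalance).** For positive ages, $W(\boldsymbol\delta)\le Cc(\boldsymbol\delta)$. If also $\zeta(\boldsymbol\delta)\le\zeta_0$, then
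$$
W(\boldsymbol\delta)\le CN\zeta(\boldsymbol\delta)^2+o(1)\,c(\boldsymbol\delta).
$$

*Proof.* See Appendix C. ∎

Lemma 3 locates the optimal value only to within $o(N)$. The next theorem shows that this error is almost constant between neighboring states.

**Theorem 1 (Marginal values at balanced states).** For every $\epsilon>0$ and $b<\infty$, there is $\eta>0$ such that the following holds for large $N$. Let $\boldsymbol\delta$ have positive ages, $\zeta(\boldsymbol\delta)\le\eta$, and $c(\boldsymbol\delta)\le bN$. With probability at least $1-\epsilon$ over $\mathbf G$,
$$
\big|V^*(\boldsymbol\delta',\mathbf G)-V^*(\boldsymbol\delta,\mathbf G)-[v_n(\delta_n')-v_n(\delta_n)]\big|\le\epsilon
$$
simultaneously for all $n$ and all $\boldsymbol\delta'$ that agree with $\boldsymbol\delta$ outside coordinate $n$ and satisfy $\delta_n,\delta'_n\in[0,b]$.

*Proof.* See Appendix D. ∎

### B. Turnpike Property of the Optimal Policy

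Say that a device **deviates** in a slot if it departs from its threshold rule or transmits at a level other than the best. Let $\Gamma_t$ be the fraction of devices that deviate in slot $t$.

**Theorem 2 (Optimal trajectories are balanced).** There is $\gamma_0<1$, depending only on $K,\rho,\alpha,q$ and the drop rates, with the following property. If $\gamma\ge\gamma_0$, any optimal trajectory from positive ages can be coupled with mutually independent stationary threshold chains $(X_{n,t})_{t\ge0}$ so that, for all $T\ge1$,
$$
\frac1T\sum_{t<T}\mathbb E\left[\Gamma_t^2+Z_t^2+\zeta(\boldsymbol\delta_t)^2+\Big(\frac{c(\boldsymbol\delta_t)}N-C_1\Big)^+\right]\le\frac{Cc(\boldsymbol\delta_0)}{NT}+o(1).
$$
Here $Z_t$ is the fraction of devices with $\delta_{n,t}\ne X_{n,t}$.

*Proof.* See Appendix E. ∎

We take $\gamma_0\ge1-p/(4K^2)$.

### C. Curvature and Score at Visited States

**Theorem 3 (The optimal value function scores at most $100\alpha$).** Let $\gamma\ge\gamma_0$, and let $N\to\infty$ with $c(\boldsymbol\delta_0)/(NT)\to0$. For example, the initial ages may be bounded while $T\to\infty$ at any rate. Sample $(t,n)$ as in Definition 1.

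1. We have $\Delta_n^2V^*(\boldsymbol\delta_t,\mathbf G_t)-\kappa_n(\delta_{n,t})\to0$ in probability.
2. Given that $n$ is unscheduled in slot $t$, the probability that $\Delta_n^2V^*(\boldsymbol\delta_t,\mathbf G_t)\le-1/(4K)$ tends to one. Consequently,
$$
\limsup\mathsf{CC}^*\le100\,\alpha. \tag{8}
$$
3. Draw $c$ from the population and then $X\sim\mu_H$. Every limit point of $\mathsf{CC}^*/100$ lies between $\mathbb P(\kappa(X)>0)$ and $\mathbb P(\kappa(X)\ge0)$. If the costs are strictly convex and $\mathbb P(\kappa(H)=0)=0$, then
$$
\lim\mathsf{CC}^*=100\left(\psi\alpha+p\,\mathbb E\,\frac{\mathbf 1\{\kappa(H)>0\}}{Q_H(1)}\right).
$$
4. For each $\alpha$, no smaller constant can replace $100\alpha$ in (8) for all populations and drop rates.

*Proof.* Fix $\eta>0$. By Theorem 2, with probability tending to one, $\zeta(\boldsymbol\delta_t)\le\eta$, $c(\boldsymbol\delta_t)\le(C_1+1)N$, $\delta_{n,t}=X_{n,t}$, and $n$ does not deviate. The laws $\mu_h$ with $h\le\bar H$ are tight, and $\mathbf G_t$ is independent of $\boldsymbol\delta_t$. Applying Theorem 1 to $\boldsymbol\delta_t\pm\mathbf e_n$ proves part 1.

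Exactly $N-M$ devices are unscheduled in each slot. An unscheduled device that does not deviate has $1\le\delta_{n,t}<H_n$. Lemma 1 now gives part 2.

By the strong law for the cost sequence, $\kappa_n(X_{n,t})$ converges in law to $\kappa(X)$. This gives the bounds in part 3. For strictly convex costs, (3) is positive at all $x>H$. These ages have total probability $\psi\alpha$, which gives the formula.

Finally, the population of Proposition 1 has $\mathbb P(\kappa(X)>0)\ge\alpha-O(1/\rho)$. Letting $\rho\to\infty$ proves part 4. ∎

The concavity has a simple explanation. Making a waiting device one slot older brings its whole future forward by one slot. It skips its present cost $c(x)$ and, for $\gamma$ near one, pays one more slot of its long-run average cost. The slope $D(x)$ is therefore roughly a constant minus $c(x)$, which decreases with age.

**Remark 1 (Is the conclusion true of every system?).** It is not. Take identical devices with a convex cost and one non-fading channel. Oldest-first scheduling is optimal, because under common packet outcomes it keeps the sorted age vector coordinatewise smallest (cf. [15]). Hence $V^*=\text{const}+\sum_kf_k(\delta_{(k)})$, where $\delta_{(k)}$ is the $k$th largest age and $f_k$ is a nonnegative combination of shifts of $c$. Once every device has been delivered, all ages are distinct, and changing one age by 1 preserves their weak order. The long-run score is then 100.

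## V. Consequences for Structure-guided DRL

At the ratio $M/N=1/2$ used in [1], Theorem 3 limits the exact critic to a score of 50 in the large-system limit. If tests at age 1 are instead counted as automatic passes, the bound rises by at most $100p\alpha$ and remains below 75. The convexity penalty $(-\Delta_n^2V^*)^+$ of [1] has mean at least $(1-\alpha)/(2K)-o(1)$ at the exact solution.

Theorems 1 and 2 also give a relation that the exact solution does satisfy. By (3), for a sampled unscheduled device,
$$
V^*(\boldsymbol\delta)-V^*(\boldsymbol\delta-\mathbf e_n)=d_n(\delta_n-1)+\gamma\,[V^*(\boldsymbol\delta+\mathbf e_n)-V^*(\boldsymbol\delta)]+o(1)
$$
in probability, with $\mathbf G$ suppressed. Testing it uses the same three critic evaluations as the convexity test. It requires neither the price nor the channel statistics.

**Corollary 1 (Error of convex critics).** Let $\alpha\le1/2$ and $\gamma\ge\gamma_0$. There is $a>0$ such that, for large $N$, every function $\hat V$ that is convex in each age satisfies
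$$
\max_{\boldsymbol\delta\in\{1,\dots,\bar H+1\}^N,\ \mathbf G}|\hat V(\boldsymbol\delta,\mathbf G)-V^*(\boldsymbol\delta,\mathbf G)|\ge aN.
$$

*Proof.* By (5), there is $\boldsymbol\delta$ with $\zeta(\boldsymbol\delta)=o(1)$. Truncating each age at $H_n+1$ does not change $\zeta$. Since $1/Q_2(1)>\alpha$, we have $\mathbb P(H\ge3)>0$. For small fixed $\eta$, we can thus choose $\lfloor\eta N\rfloor$ devices with $\delta_n=2<H_n$.

Add independent uniform signs $\pm1$ to their ages, obtaining $\tilde{\boldsymbol\delta}$ with $\zeta(\tilde{\boldsymbol\delta})\le\eta+o(1)$. Lemmas 1–3 and $W\ge0$ give
$$
\mathbb E\bar V(\tilde{\boldsymbol\delta})-\bar V(\boldsymbol\delta)\le-\frac{\eta N}{4K}+C\eta^2N+o(N).
$$
Convexity in each age gives $\mathbb E\hat V(\tilde{\boldsymbol\delta},\mathbf G)\ge\hat V(\boldsymbol\delta,\mathbf G)$ for every $\mathbf G$. Take $\eta$ small. ∎

**Remark 2 (What is not claimed?).** These are limit theorems. We do not show that $N=40$ is large enough, that $\gamma_0\le0.99$, or that the particular random matrices of [1] satisfy our assumptions. We also do not dispute the gains measured there, since a biased critic can still be useful for training.

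## VI. Conclusion

In large heterogeneous systems with a regular price and a discount factor near one, the optimal value function is strictly concave in the age of almost every waiting device. Its convexity score is asymptotically at most $100M/N$, so a perfect score indicates a biased critic. Explicit convergence rates, populations with finitely many types, and fading correlated across devices are not covered here.

## Appendix A: Proof of Lemma 1

Always transmitting gives $v\le C_\gamma c$. Using at age $x$ the policy that is optimal from $x+1$ gives $D(x)\ge d(x)$. Hence
$$
u(x)-u(x-1)=\gamma pD(x)\ge p/(2K).
$$
Since $u(0)=-\lambda\in[-K,0)$, the threshold rule is optimal and $1\le H\le\bar H$.

For $x\ge H$, (2) reads $v(x)=c(x)+\lambda+\gamma pv(1)+\gamma\psi v(x+1)$. Iterating shows that $v-F$ is constant on these ages. There $D=\bar d$, and $u(x)\le u(x)-u(H-1)\le F(x+1)\le\beta c(x)$.

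Differencing (2) gives
$$
D(x-1)=d(x-1)+\gamma D(x)-u(x)^+,\qquad1\le x\le H.
$$
This proves (3). For $1\le x<H$, we have $\gamma pD(x)\le u(x)+\lambda\le K$, and the same recursion yields
$$
D(x)=\sum_{j=x}^{H-1}\gamma^{j-x}d(j)+\gamma^{H-x}\bar d(H)-\gamma^{H-1-x}u(H).
$$
Insert this into $u(H)+\lambda=\gamma p\sum_{x=1}^HD(x)$, and use $d(j)=\bar d(j)-\gamma\psi\bar d(j+1)$. The result is $Q_H(\gamma)u(H)=I(H)-\lambda$. The formula at $H-1$ follows from $u(H-1)=u(H)-\gamma p\bar d(H)$. ∎

## Appendix B: Proof of Lemma 2

**Matchings.** We use the classical random matching bound [16]. Fix $M$ devices. If they have no perfect matching to the channels at the best level, Hall's theorem gives a $k\times(M+1-k)$ block with no best-level link. This has probability at most
$$
2\sum_{k\ge1}\big[M^2(1-q)^{M/2}\big]^k\le C\theta^N.
$$

**Finiteness.** Divide time into frames of $t_1$ slots. Call a device pending until its first delivery in the frame. In each slot, choose $M$ devices including as many pending ones as possible, and then use a best-level matching if one exists.

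Put $t_2=\lceil4/(p\alpha)\rceil$. With probability $1-o(1)$, all matchings in the frame exist and each slot has at least $pM/2$ deliveries. On this event, at most $M$ devices are pending after $t_2$ slots, and each then transmits until delivered. A given device thus misses the frame with probability at most $\psi^{t_1-t_2}+o(1)$.

Choose $t_1$ with $K\rho^{t_1}\psi^{t_1-t_2}\le1/4$. From one frame start to the next, a device's expected cost is at most half its previous cost plus $C$. Hence $\sup_t\mathbb Ec(\boldsymbol\delta_t)\le Cc(\boldsymbol\delta)$, and $\bar V\le C_\gamma c$.

**Removal of fading.** The value iterates $U^k$ of the static system are nondecreasing in every age. Higher drop rates make the next ages stochastically larger, so induction gives $U\le V^*$.

Now schedule the set that is optimal for $U$, using a best-level matching if possible. With $\boldsymbol\delta^+$ the next state of the static system,
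$$
(\bar V-U)(\boldsymbol\delta)\le\gamma\,\mathbb E(\bar V-U)(\boldsymbol\delta^+)+C_\gamma\theta^Nc(\boldsymbol\delta).
$$
Iterating proves (6). The remainder vanishes because $\sum_t\gamma^t\mathbb Ec(\boldsymbol\delta_t)=U(\boldsymbol\delta)<\infty$.

**Sensitivity.** We prove by induction on $k$ that, if the states agree outside coordinate $j$,
$$
U^k(\boldsymbol\delta')-U^k(\boldsymbol\delta)\le F_j(\delta_j')+\beta U^k(\boldsymbol\delta)/M. \tag{9}
$$
The case $k=0$ is clear. Let $\mathcal S$ be the scheduled set attaining $U^{k+1}(\boldsymbol\delta)$, and use the same channel outcomes from both states.

If $j\in\mathcal S$, use $\mathcal S$ at $\boldsymbol\delta'$ too. The next states agree if $j$ succeeds, and otherwise differ only at $j$.

If $j\notin\mathcal S$, give $j$ the channel of the cheapest $i\in\mathcal S$, for which $c_i(\delta_i)\le c(\boldsymbol\delta)/M$. If that channel fails, the next states differ only at $j$. If it succeeds, raise $j$'s new age from 1 to $\delta_j+1$, which can only increase $U^k$. The states then differ only at $i$.

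In both cases $U^{k+1}(\boldsymbol\delta')-U^{k+1}(\boldsymbol\delta)$ is at most
$$
c_j(\delta_j')+\gamma\psi F_j(\delta_j'+1)+\frac\beta M\big[c(\boldsymbol\delta)+\gamma\mathbb EU^k(\boldsymbol\delta^+)\big]=F_j(\delta_j')+\frac\beta MU^{k+1}(\boldsymbol\delta).
$$
This proves (9). Let $k\to\infty$, use $U\le C_\gamma c$, and change one coordinate at a time to obtain (7). ∎

## Appendix C: Proof of Lemma 3

**Regret.** Define the regret of device $n$ at age $x$ by
$$
r_{n,t}=\begin{cases}u_n(x)^+,&\text{if idle},\\ u_n(x)^-+\gamma(\psi'-\psi)[v_n(x+1)-v_n(1)],&\text{if transmitting at drop rate }\psi'.\end{cases} \tag{10}
$$
Put $r_t=\sum_nr_{n,t}$. By (2), $r_{n,t}$ is the slot's cost including the price, plus $\gamma$ times the conditional mean of $v_n(\delta_{n,t+1})$, minus $v_n(x)$. Let $J_n$ be the discounted cost including prices before a bounded stopping time $\tau$. Telescoping gives
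$$
\mathbb EJ_n=v_n(\delta_{n,0})+\mathbb E\sum_{t<\tau}\gamma^tr_{n,t}-\mathbb E\gamma^\tau v_n(\delta_{n,\tau}). \tag{11}
$$

**A moment bound.** Suppose a device transmits at the best level whenever $t\ge\bar H$ and its age exceeds $\bar H$. Then
$$
\sup_t\mathbb Ec_n(\delta_{n,t})\le Cc_n(\delta_{n,0}). \tag{12}
$$
To see this, draw a packet outcome in every slot, used or not. Let $\nu$ be the length of the run of failures just before $t$, counting only slots from $\bar H$ on. Then $\delta_{n,t}\le\delta_{n,0}+\bar H+1+\nu$ and $\mathbb E\rho^\nu\le1/(1-\psi\rho)$.

**Restoring the capacity constraint.** Let $\boldsymbol\delta^+$ result from $L$ best-level transmissions, where $L$ is arbitrary. Then
$$
U(\boldsymbol\delta)\le c(\boldsymbol\delta)+\gamma\mathbb EU(\boldsymbol\delta^+)+C_\gamma(L-M)^+c(\boldsymbol\delta)/N. \tag{13}
$$
For $L\le M$, add transmissions and use monotonicity. For $L>M$, drop the $L-M$ cheapest transmitters. Each has cost at most $c(\boldsymbol\delta)/M$, so (7) applies.

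Now let the devices act independently, each satisfying the hypothesis of (12). Suppose the number $L_t$ of transmissions has mean
$$
\mathbb EL_t=\sum_n1/Q_{H_n}(1)=M+o(N)\quad\text{for every }t. \tag{14}
$$
Independence gives $\mathbb E|L_t-M|=o(N)$ and
$$
\mathbb E\big[|L_t-M|\,c(\boldsymbol\delta_t)\big]\le(\mathbb E|L_t-M|+2)\,\mathbb Ec(\boldsymbol\delta_t).
$$
Iterating (13) and using (11) and (12), we obtain
$$
W(\boldsymbol\delta)\le\mathbb E\sum_t\gamma^tr_t+o(1)\,c(\boldsymbol\delta). \tag{15}
$$

**The global bound.** We use the simulation idea of Hong, Xie, Chen and Wang [17]. Each device runs an independent stationary copy of its threshold chain. It transmits when the copy does, with the same outcome, so (14) holds. The device and its copy merge at the first delivery. Before that there are at most $\bar H$ idle slots and, in expectation, $1/p$ attempts. By Lemma 1, the device's total expected regret is at most $Cc_n(\delta_n)$. Now apply (15).

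**The quadratic bound.** Write $\zeta=\zeta(\boldsymbol\delta)$. First let every device follow its threshold rule. For a pool $\mathcal P$ of threshold $h$, let $k_t^0$ be its expected number of transmissions in slot $t$. For $1\le j\le h$, define $pk^0_{-j}=\#\{n\in\mathcal P:\delta_n=j\}$. The expected number of members of age $j\le h$ at time $t$ is $pk^0_{t-j}$. Therefore
$$
(Q_hk^0)_t:=k_t^0+p\sum_{j=1}^{h-1}k^0_{t-j}=|\mathcal P|,\qquad t\ge0.
$$
The polynomial $(1-z)Q_h(z)=1-\psi z-pz^h$ vanishes in the closed unit disk only at $z=1$, and $Q_h(1)>0$. The recursion is thus exponentially stable:
$$
\big|k^0_t-|\mathcal P|/Q_h(1)\big|\le C\zeta N\theta^t,\qquad t\ge-h. \tag{16}
$$
Let $e_t$ be the excess of the total expected demand over the sum in (14), with $e_t=0$ for $t<0$. Applying (16) to the pools $\mathcal A_h(\infty)$ gives $|e_t|\le C\zeta N\theta^t$.

We cancel this excess exactly. By (4), for some $\epsilon\le C\zeta+o(1)$ there are pools $\mathcal A=\mathcal A_h(\epsilon)$ and $\mathcal B=\mathcal B_{h'}(\epsilon)$ whose sizes exceed a sufficiently large constant times $\zeta N$. Choose $\zeta_0$ so that $\epsilon\le p/(5K)$, which makes them disjoint. Let $k_t$ denote a pool's expected transmissions after the following changes, with $k_t=k_t^0$ for $t<0$.

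- In slot $t$, each member of $\mathcal A$ of age exactly $h$ idles independently with probability $(Q_he^+)_t/(pk_{t-h})$. Then $Q_hk=|\mathcal A|-Q_he^+$, so $k=k^0-e^+$.
- In slot $t$, each member of $\mathcal B$ of age $h'-1$ transmits independently with probability $(Q_{h'}e^-)_t/(pk_{t-h'+1})$. Then $Q_{h'}k=|\mathcal B|+Q_{h'}e^-$, so $k=k^0+e^-$.

The numerators are nonnegative because the polynomials have nonnegative coefficients. By induction on $t$, (16) and the pool sizes show that both probabilities are at most one. They are deterministic, so the devices remain independent, and (14) holds.

The expected number of exceptions to the threshold rules is at most $\bar H\sum_t|e_t|\le C\zeta N$. Each has regret at most $\epsilon$. Inequality (15) completes the proof. ∎

## Appendix D: Proof of Theorem 1

We first prove a one-sided statement for the static system.

**Lemma 4 (Local constancy of the excess).** Given $\epsilon>0$ and $b$, there is $\eta>0$ such that the following holds for large $N$. Suppose that $\zeta(\boldsymbol\delta)\le\eta$, $W(\boldsymbol\delta)\le\eta N$, and $c(\boldsymbol\delta)\le bN$. If $\boldsymbol\delta'$ agrees with $\boldsymbol\delta$ outside coordinate $n$ and $\delta_n,\delta_n'\in[0,b]$, then $W(\boldsymbol\delta')\le W(\boldsymbol\delta)+\epsilon$.

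*Proof.* We choose, in this order, a large horizon $t_0$, a small $\epsilon_1\le p/(5K)$, a large integer $\ell$, a small $\eta$, and a large $N$. The **reference system** runs a deterministic stationary optimal policy from $\boldsymbol\delta$.

*Step 1: Two small crews.* By (4) and $\zeta\le\eta$, there are pools $\mathcal A_h(\epsilon_1)$ and $\mathcal B_{h'}(\epsilon_1)$, each with at least $2aN$ members at every age from 1 to its threshold. Here $a>0$ is independent of $\eta$ and $N$.

Define the margin $m_i=\min_{x\ge1}|u_i(x)|$. Remove device $n$ and all devices with $m_i\le a/(4K)$. By (4), at least $aN$ members remain at each of those ages.

Let $R_i=\mathbb E\sum_t\gamma^tr_{i,t}$ in the reference system. By (11), $\sum_iR_i=W(\boldsymbol\delta)\le\eta N$. From each pool and each of those ages, we can therefore select $\ell$ devices with $R_i\le2\eta/a$. These form crews $A$ and $B$. The probability that any crew member deviates before $t_0$ is at most
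$$
2\bar H\ell\,\gamma^{-t_0}\cdot\frac{2\eta}a\cdot\frac{4K}a.
$$

Let $\tau$ be the first slot, capped at $t_0$, at which one of the following occurs in the reference system:

- a crew member deviates;
- at most $\bar H$ members of $A$ have age $h$;
- at most $\bar H$ members of $B$ have age $h'-1$.

A threshold chain without packet failures cycles through the ages up to its threshold. Under the threshold rules, each of the last two counts therefore dominates a $\mathrm{Binomial}(\ell,p^{t_0})$ variable at every $t<t_0$. Thus $\varphi:=\mathbb P(\tau<t_0)$ can be made arbitrarily small by choosing $\ell$ and then $\eta$.

*Step 2: A policy from $\boldsymbol\delta'$.* Before $\tau$, device $n$ follows its threshold rule. Every other device outside the crews copies the reference system. Let $\sigma_t\in\{-1,0,1\}$ be the number of channels that $n$ uses minus the number it uses in the reference system.

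Crew $A$ uses all but $\sigma_t^+$ of its reference channels. Crew $B$ uses its reference channels and $\sigma_t^-$ more, released by $n$. A device that transmits in both systems keeps its channel, and each channel has the same outcome in both. The crews follow their threshold rules, except that $A$ may idle members of age exactly $h$ and $B$ may schedule members of age $h'-1$.

We check feasibility by induction. Let $x_t$ and $x_t'$ be a crew's deliveries in the reference and new systems. For $j\ge1$, let $x_{-j}=x'_{-j}$ be its initial number of members of age $j$.

For $A$, we have $x_t-1\le x_t'\le x_t$. The number of members of age at least $h$ exceeds its reference value by
$$
\sum_{j=1}^{h-1}(x_{t-j}-x'_{t-j})\in[0,h-1].
$$
Hence between 0 and $h$ members must idle. There are $x'_{t-h}\ge x_{t-h}-1\ge\bar H$ members of age exactly $h$ available.

For $B$, we have $x_t\le x_t'\le x_t+1$. The same count shows that between 0 and $h'$ members must transmit early. There are $x'_{t-h'+1}\ge x_{t-h'+1}>\bar H$ members of age $h'-1$ available.

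The policy is therefore feasible, with at most $2\bar H$ exceptions per slot, each of regret at most $\epsilon_1$. Let $\mathcal T$ be the set of crew members that ever receive an exception. Then $|\mathcal T|\le2\bar Ht_0$, **independently of $\ell$**. The two systems agree outside $\mathcal T\cup\{n\}$ up to time $\tau$.

*Step 3: Accounting.* Continue optimally from $\tau$. Both systems make $M$ transmissions per slot, so the prices cancel:
$$
U(\boldsymbol\delta')-U(\boldsymbol\delta)\le\sum_i\mathbb E[J_i'-J_i]+\mathbb E\gamma^\tau[U(\boldsymbol\delta'_\tau)-U(\boldsymbol\delta_\tau)]. \tag{17}
$$
Only the crews and $n$ contribute to the sum. By (11), the crews contribute at most
$$
\frac{2\bar H\epsilon_1}{1-\gamma}+\mathbb E\gamma^\tau\sum_{i\in\mathcal T}v_i(\delta_{i,\tau}),
$$
and $\mathbb EJ_n'\le v_n(\delta_n')$.

To bound $\mathbb EJ_n$ from below, we use an argument from relaxed dynamic programming [18]. Choose $\omega\in(0,1)$, independent of $n$ and $N$, with $c_n\ge(1-\omega)v_n$ and $c\ge(1-\omega)U$. The $k$-slot priced value satisfies $v_n^k\ge(1-\omega^k)v_n$. Indeed, this bound at $k$ implies
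$$
v_n^{k+1}\ge\omega^kc_n+(1-\omega^k)v_n\ge(1-\omega^{k+1})v_n.
$$
Hence $\mathbb EJ_n\ge(1-\omega^{t_0})v_n(\delta_n)-\Lambda\varphi$. Here and below, $\Lambda$ may depend on $t_0,b,\gamma$, but not on $\ell,\eta,N$.

Insert these bounds and (7) into (17):
$$
W(\boldsymbol\delta')-W(\boldsymbol\delta)\le C_\gamma\epsilon_1+\omega^{t_0}v_n(\delta_n)+\Lambda\varphi+C_\gamma\mathbb E[\gamma^\tau Y],
$$
where
$$
Y=\sum_{i\in\mathcal T}c_i(\delta_{i,\tau})+\sum_{i\in\mathcal T\cup\{n\}}c_i(\delta'_{i,\tau})+(|\mathcal T|+1)\frac{c(\boldsymbol\delta_\tau)}N.
$$
By (1), $Y\le\Lambda$ always, so the event $\tau<t_0$ contributes at most $\Lambda\varphi$.

Consider the event $\tau=t_0$. At its first exception, a member of $\mathcal T$ has age at most $\bar H$ in both systems. Afterwards it transmits at every age above $\bar H$. Apply (12) from that slot, and also to device $n$ in the new system. The two sums in $Y$ then contribute at most $C(t_0+\rho^b)$ in expectation.

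For the last term, the reference system satisfies $\gamma\mathbb E[U(\boldsymbol\delta_{t+1})\mid\boldsymbol\delta_t]=U(\boldsymbol\delta_t)-c(\boldsymbol\delta_t)\le\omega U(\boldsymbol\delta_t)$. Thus $\gamma^{t_0}\mathbb Ec(\boldsymbol\delta_{t_0})\le C_\gamma\omega^{t_0}bN$. Altogether,
$$
W(\boldsymbol\delta')-W(\boldsymbol\delta)\le C_{\gamma,b}\,t_0(\gamma^{t_0}+\omega^{t_0})+C_\gamma\epsilon_1+\Lambda\varphi.
$$
The stated order of choices makes each term at most $\epsilon/3$. ∎

Now take $\boldsymbol\delta,\boldsymbol\delta'$ as in Theorem 1. Lemma 3 gives $W(\boldsymbol\delta)\le C\eta^2N+o(N)$. Passing to $\boldsymbol\delta'$ changes $\zeta$ by at most $1/N$, changes $c$ by $O(1)$, and changes $W$ by $O(1)$, by (7). For small $\eta$, Lemma 4 with $b+1$ therefore applies in both directions. It gives $|W(\boldsymbol\delta')-W(\boldsymbol\delta)|\le\epsilon/2$.

Only $O(N)$ states are involved, each of cost $O(N)$. By (6), Markov's inequality and a union bound, $0\le V^*-U\le\epsilon/2$ at all of them with probability $1-o(1)$. ∎

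## Appendix E: Proof of Theorem 2

The proof follows the value-loss approach of discounted turnpike theory [19]. A related use of dissipativity for restless bandits appears in [11]. Put $\mathcal R=\sum_{t<T}\mathbb Er_t$, with regret (10) measured in the fading system. This is finite because ages grow by at most one per slot. We bound each term of the theorem by $\mathcal R$, and then bound $\mathcal R$ by a fraction of itself.

Let $\xi_{n,t}$ be i.i.d. uniform on $[0,1]$. A transmission fails exactly when $\xi_{n,t}$ is below its drop rate. Start $X_{n,0}\sim\mu_{H_n}$ independently, and drive this threshold chain at the best level with the same $\xi_{n,t}$.

*Step 1: Deviations.* A deviation by $n$ has regret at least $\min(m_n,1/C)$, where $m_n$ is the margin of Appendix D. By (4), for $0<x\le1/C$,
$$
\Gamma_t\le2Kx+\frac{r_t}{Nx}+o(1).
$$
Optimizing over $x$ and using $\Gamma_t\le1$ gives
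$$
N\Gamma_t^2\le Cr_t+o(N). \tag{18}
$$

*Step 2: Ages.* A **block** for device $n$ consists of $\bar H$ consecutive slots with $\xi_n<\psi$, followed by one with $\xi_n\ge\psi$. If $n$ does not deviate during a block, both $\delta_n$ and $X_n$ equal 1 after it. They then agree until the next deviation.

For $0\le s<t$, let $Y_{s,t}$ be the fraction of devices that deviate at $s$ and have no block within slots $s+1,\dots,t-1$. Define $Y_{-1,t}$ in the same way, treating every device as deviating at $-1$, so that $\Gamma_{-1}=1$. Then $Z_t\le\sum_{s=-1}^{t-1}Y_{s,t}$.

The absence of a block has probability at most $C\theta^{t-s}$ and is independent of the actions at $s$. Hence
$$
\mathbb EY_{s,t}^2\le\mathbb E[\Gamma_sY_{s,t}]\le C\theta^{t-s}\,\mathbb E\Gamma_s^2.
$$
The Cauchy–Schwarz inequality gives $\mathbb EZ_t^2\le C\sum_s\theta^{(t-s)/2}\mathbb E\Gamma_s^2$. Also $\zeta(\boldsymbol\delta_t)\le\zeta(\mathbf X_t)+Z_t$. By (5) and (18),
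$$
N\sum_{t<T}\mathbb E[\Gamma_t^2+Z_t^2+\zeta(\boldsymbol\delta_t)^2]\le CN+C\mathcal R+T\,o(N). \tag{19}
$$

*Step 3: Costs.* If $\xi_{n,s}\ge\psi$, then $c_n(\delta_{n,s+1})\le C(1+r_{n,s})$. Indeed, a best-level transmission resets the age. For any other action at age $x$, (10) and $D\ge d$ give $r_{n,s}\ge[c_n(x+1)-c_n(1)]/C-K$.

Let $\nu_n\le t$ be the number of consecutive slots just before $t$ with $\xi_n<\psi$. By (1),
$$
c_n(\delta_{n,t})\le C\rho^{\nu_n}(1+r_{n,t-\nu_n-1})\mathbf 1\{\nu_n<t\}+K\rho^tc_n(\delta_{n,0})\mathbf 1\{\nu_n=t\}.
$$
The variables $\rho^{\nu_n}$ are dominated by i.i.d. integrable variables whose law does not depend on $t$. The law of large numbers in $L^1$ gives $\mathbb E(C\sum_n\rho^{\nu_n}-C_1N)^+=o(N)$ for a suitable $C_1$. By independence,
$$
\mathbb E\big[\rho^jr_{n,t-j-1}\mathbf 1\{\nu_n=j\}\big]\le(\psi\rho)^j\,\mathbb Er_{n,t-j-1}.
$$
With $S_t=(c(\boldsymbol\delta_t)-C_1N)^+$, summing gives
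$$
\sum_{t<T}\mathbb ES_t\le Cc(\boldsymbol\delta_0)+C\mathcal R+T\,o(N). \tag{20}
$$

*Step 4: Closing the estimate.* Let $\bar W=W+\bar V-U\ge0$. Apply Lemma 3 and (6), separately for $\zeta\le\zeta_0$ and $\zeta>\zeta_0$, to obtain
$$
\bar W(\boldsymbol\delta_t)\le CN\zeta(\boldsymbol\delta_t)^2+CS_t+o(N).
$$
Under an optimal policy, the Bellman equation gives $\mathbb Er_t=\mathbb E\bar W(\boldsymbol\delta_t)-\gamma\mathbb E\bar W(\boldsymbol\delta_{t+1})$. By (19) and (20),
$$
\mathcal R\le\bar W(\boldsymbol\delta_0)+(1-\gamma)\sum_{t<T}\mathbb E\bar W(\boldsymbol\delta_t)\le Cc(\boldsymbol\delta_0)+C(1-\gamma)\mathcal R+T\,o(N).
$$
The constant $C$ does not depend on $\gamma$. Choose $\gamma_0$ with $C(1-\gamma_0)\le1/2$. Then $\mathcal R\le Cc(\boldsymbol\delta_0)+T\,o(N)$, and (19) and (20) prove the theorem. ∎

## Appendix F: Proof of Proposition 1

Assumption 1 is immediate. Write $I(h)=wI_0(h)$. Since $\bar d(j+1)=\rho\bar d(j)$ and $Q_j(\gamma)\le Q_{j+1}(\gamma)\le2Q_j(\gamma)$,
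$$
\rho\le I_0(h+1)/I_0(h)\le1+2\rho.
$$
Also, $I_0(1)$ is bounded above and away from zero uniformly in $\gamma$. Put $w_h=\lambda/I_0(h)$ and $w_0=\infty$. By Lemma 1, $H=h$ exactly when $w_h\le w<w_{h-1}$.

As $\lambda$ increases, $\mathbb E[1/Q_H(1)]$ falls continuously from 1 to 0. It equals $\alpha$ at a price bounded uniformly in $\gamma$, and $H$ is then uniformly bounded too. At this price $\mathbb P(H\ge2)\ge1-\alpha$, so $w_1\ge2-\alpha$.

The last $w_h$ that is at least $2-\alpha$ is smaller than $(2-\alpha)(1+2\rho)$. It therefore lies inside the support of $w$, at a distance from both ends that is bounded below uniformly in $\gamma$. Its neighbors $w_{h\pm1}$ differ from it by a factor of at least $\rho$. On each interval where $H$ is constant, Lemma 1 gives
$$
u(H)=\frac{(w-w_H)I_0(H)}{Q_H(\gamma)},\qquad -u(H-1)=\frac{(w_{H-1}-w)I_0(H-1)}{Q_H(\gamma)},
$$
the second for $H\ge2$. The slopes are uniformly bounded above and away from zero in absolute value. This gives the upper bounds in Assumption 2. The two sides of the interior point $w_h$ give the lower bounds.

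Finally, suppose $\kappa(H)\le0$. By (3), $u(H)\le d(H-1)\le\bar d(H)/\rho$. On the other hand,
$$
u(H)=\Big(1-\frac{w_H}w\Big)\frac{I(H)}{Q_H(\gamma)}\ge\Big(1-\frac{w_H}w\Big)\gamma p\,\bar d(H).
$$
Since $\gamma p\ge(1-1/\rho)/2$, the weight $w$ lies in an interval $[w_h,(1+O(1/\rho))w_h]$ with $w_h\le2+4\rho$. The $w_h$ decrease geometrically, so these intervals have total probability $O(1/\rho)$. ∎

## References

[1] J. Chen and W. Liu, "Goal-oriented transmission scheduling: Structure-guided DRL with a unified dual on-policy and off-policy approach," arXiv:2501.11921.

[2] J. Chen, W. Liu, D. E. Quevedo, S. R. Khosravirad, Y. Li, and B. Vucetic, "Structure-enhanced DRL for optimal transmission scheduling," arXiv:2212.12704.

[3] J. Chen, W. Liu, D. Quevedo, Y. Li, and B. Vucetic, "Semantic-aware transmission scheduling: A monotonicity-driven deep reinforcement learning approach," arXiv:2305.13706.

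[4] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[5] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," arXiv:1908.10438.

[6] J. Niño-Mora, "Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis," arXiv:2601.13130.

[7] N. Gast, B. Gaujal, and C. Yan, "Exponential convergence rate for the asymptotic optimality of Whittle index policy," arXiv:2012.09064.

[8] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption," arXiv:2405.17882.

[9] X. Zhang and P. I. Frazier, "Near-optimality for infinite-horizon restless bandits with many arms," arXiv:2203.15853.

[10] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072.

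[11] D. Narasimha and N. Gast, "Model predictive control is almost optimal for heterogeneous restless multi-armed bandits," arXiv:2511.08097.

[12] S. Chen and T. Peng, "Multi-agent Markov entanglement," arXiv:2506.02385.

[13] P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos, and P. E. Souganidis, "Sharp convergence rates for mean field control in the region of strong regularity," arXiv:2312.11373.

[14] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[15] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, 2018.

[16] P. Erdős and A. Rényi, "On random matrices," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1964.

[17] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," in *Proc. NeurIPS*, 2023.

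[18] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[19] J. A. Scheinkman, "On optimal steady states of n-sector growth models when utility is discounted," *J. Econ. Theory*, vol. 12, 1976.
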